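\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\DeclareMathOperator\diag{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{nota}[theorem]{Notation}

\title{A short proof for portfolio liquidation in dark pools\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kratz and Sch\"oneborn solved the problem of liquidating $n$ assets by a fixed date, using an exchange with linear price impact and a dark pool with Poisson executions, in a linear-quadratic model with constant coefficients. We give a short and self-contained proof of their theorem under its original assumptions. The value function matrix explodes at the terminal time, but its inverse solves a locally Lipschitz differential equation started at zero. The optimal position is this inverse applied to the solution of a linear equation with bounded coefficients, so that admissibility is immediate. Optimality follows from one integration by parts. The proof requires no comparison theorem for matrix equations, no penalized control problem and no limit of strategies.
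\end{abstract}

\section{Introduction}

A dark pool is a trading venue which does not display its liquidity. An order placed there avoids the price impact it would cause at an exchange, but it may never be executed. An investor who must close a portfolio by a given date therefore has reason to use both venues at once.

\citet{KS} model this situation by a linear-quadratic control problem with jumps and a terminal state constraint. Their main result\footnote{Theorem~3.9 of \citet{KS}. All our references to that paper use the numbering of the version dated July 2, 2012.} states that the value function is $x^\top C(t)x$ and that the unique optimal strategy is a linear feedback determined by $C$. Here $C$ is the limit, as $l\to\infty$, of the solutions of a matrix differential equation with terminal value $lI$. Two features make the problem hard: $C$ is singular at the terminal time $T$, and the dark pool contributes a term to the equation which is not of Riccati type.

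The original proof bounds this term by a matrix inequality, which is shown by induction on $n$, and then applies a comparison theorem for Riccati equations. It solves a family of control problems with finite end-costs and deduces from them that the matrices increase in $l$. Finally, it estimates the optimal trajectories of these problems from jump to jump, proves that they converge, and passes to the limit in the costs.

In this paper we avoid all of these steps by working with $H=C^{-1}$ and with the adjoint process $Y=CX^*$, where $X^*$ is the optimal position. Neither of them is singular. The proof rests on three observations.
\begin{enumerate}
\item In the equation for $H$, the dark pool enters only through the numbers
\[
\frac1{c_{i,i}}=\min\{y^\top Hy : y_i=1\}.
\]
If $y$ is restricted to a fixed ball, this minimum is a Lipschitz function of $H$. For a large ball, the restriction is inactive along the solutions. Hence the Picard--Lindel\"of theorem applies to the terminal value $H(T)=0$ itself, and the convergence as $l\to\infty$ is continuous dependence on that value.
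\item The minimizers $y$ are the jump coefficients of a linear equation for $Y$. As they lie in the ball, $Y$ has moments of all orders. The position $X^*=HY$ vanishes at time $T$ because $H$ does.
\item Immediately after a dark pool execution in asset $i$, we have $Y_i=0$. Dark pool orders therefore drop out when $Y$ is integrated against any admissible position. Integration by parts then gives optimality.
\end{enumerate}
Apart from the Picard--Lindel\"of theorem, we use only Gronwall's inequality, the product rule and the first two moments of Poisson integrals. The complete proof is Section~\ref{SecProofs}.

Three lines of research are related to our argument. The first concerns liquidation problems with singular terminal values. The closest work is by \citet{FRSX}, who treat multi-asset liquidation in dark pools with positive execution intensities, random coefficients and adverse selection. They prove a comparison principle for matrix-valued backward stochastic differential equations with jumps and take a monotone limit of solutions with finite terminal values. They also prove that the singular equation has only one solution, which \citet{KS} had left open. Their model is considerably more general than the one considered here, and we make no claim about it. \citet{HX} and \citet{AKPP} use penalization for multi-asset problems without a dark pool. For a single asset, \citet{GHS} avoid penalization by determining the asymptotics of the value function at $T$ and then solving a fixed point problem.

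The second line is linear-quadratic control with a prescribed terminal state. Inverting the Riccati matrix and writing the state in terms of the adjoint process are classical devices there; see \citet{Sun} for deterministic problems and \citet{LZ} for the control of backward equations. They do not settle our problem by themselves, because the inverted equation is still not Lipschitz near zero. We remove this obstacle by truncating the minimum above. The formula for the minimum is the well-known variational description of a Schur complement; see, e.g., \citet{AT}.

The third line is the stochastic maximum principle, from which we take verification by integration by parts. It was applied to single asset trading with passive orders by \citet{NW} and \citet{HN}, and to single asset liquidation with a terminal constraint by \citet{AJK}. The identity $Y_i=0$ is the first order condition in Proposition~4.3 of \citet{KS}. There it is a consequence of the main theorem, whereas here it is the reason for it.

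Section~\ref{SecModel} recalls the model, and Section~\ref{SecMain} states the main results. Section~\ref{SecProp} lists three known complements which the method also yields. The proofs are given in Sections~\ref{SecProofs} and~\ref{SecProofsProp}, respectively.

\section{Model description}\label{SecModel}

We fix a horizon $T>0$, a symmetric positive definite price impact matrix $\Lambda\in\R^{n\times n}$, a symmetric nonnegative definite covariance matrix $\Sigma\in\R^{n\times n}$ and a risk aversion parameter $\alpha\ge0$.

\subsection{Execution in the dark pool}

Orders in asset $i$ are executed at the jump times of $\pi_i$, where $\pi_1,\dots,\pi_n$ are independent Poisson processes with intensities $\theta_1,\dots,\theta_n\ge0$. We put $\theta:=\sum_i\theta_i$. Of the completed filtration $(\mathcal F_s)$ we need only that $\pi$ is adapted and that its increments after time $s$ are independent of $\mathcal F_s$. This holds in \citet{KS}, where the filtration is generated by $\pi$ and an independent price process.

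Almost surely, $\pi$ has finitely many jumps in $[0,T]$, no two components jump together, and no jump occurs at $T$. Integrals $\int_t^s$ with respect to $\pi_i$ are taken over $(t,s]$. If $\varphi$ is predictable and $\E\int_t^T|\varphi|\,ds<\infty$, then
\begin{equation}\label{EqComp}
\E\int_t^T\varphi\,d\pi_i=\theta_i\,\E\int_t^T\varphi\,ds.
\end{equation}
If $\E\int_t^T\varphi^2ds<\infty$, then $\int_t^T\varphi\,d\pi_i\in L^2$ by It\^o's isometry.

\subsection{Admissible trading strategies}

Let $t\in[0,T)$ and $x\in\R^n$. A strategy $u=(\xi,\eta)$ on $[t,T)$ consists of a progressively measurable trading rate $\xi$ at the exchange and a predictable vector $\eta$ of dark pool orders, both with values in $\R^n$. The resulting position is
\begin{equation}\label{EqState}
X^u(s)=x-\int_t^s\xi(r)\,dr-\sum_{i=1}^ne_i\int_t^s\eta_i(r)\,d\pi_i(r),
\end{equation}
where $e_i$ is the $i$th unit vector.

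\begin{definition}\label{DefAdm}
The set $\tilde{\mathbb A}(t)$ consists of the strategies with
\[
\E\int_t^T\|\xi\|^4ds<\infty,\qquad \E\int_t^T\|\eta\|^8ds<\infty,\qquad \eta_i\equiv0\ \text{ whenever }\theta_i=0.
\]
The set $\mathbb A(t,x)$ of \emph{liquidation strategies} consists of those $u\in\tilde{\mathbb A}(t)$ with $X^u(T-)=0$ a.s.
\end{definition}

For $u\in\tilde{\mathbb A}(t)$, the process $X^u$ has finite variation. We extend it by $X^u(T):=X^u(T-)$ and note that
\begin{equation}\label{EqXL2}
\sup_{t\le s\le T}\|X^u(s)\|\le\|x\|+\int_t^T\|\xi\|\,ds+\sum_{i=1}^n\int_t^T|\eta_i|\,d\pi_i\in L^2.
\end{equation}

\subsection{Cost functional}

Price impact and market risk are charged at the rate $f(\xi,x):=\xi^\top\Lambda\xi+\alpha x^\top\Sigma x$. The optimization problem is
\begin{equation}\label{OPT}\tag{OPT}
v(t,x):=\inf_{u\in\mathbb A(t,x)}J(t,x,u),\qquad J(t,x,u):=\E\int_t^Tf\big(\xi(s),X^u(s)\big)\,ds.
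\end{equation}

\section{Main results}\label{SecMain}

\begin{nota}
$\Sym$ is the space of symmetric $n\times n$ matrices, ordered as quadratic forms, and $G>0$ means that $G$ is positive definite. The extreme eigenvalues of $G\in\Sym$ are $g_{\min}$ and $g_{\max}$, and likewise for other letters. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.
\end{nota}

The solution of \eqref{OPT} is expressed through the differential equation
\begin{equation}\label{EqC}
C'=C^\top\Lambda^{-1}C+C^\top\tilde CC-\alpha\Sigma,\qquad \tilde C:=\diag\Big(\frac{\theta_i}{c_{i,i}}\Big).
\end{equation}

\subsection{Solution of the matrix differential equation}

The first theorem provides the matrix $C(t)$, defined in the same way as in \citet{KS}.

\begin{theorem}\label{ThmODE}
For each $l>0$, Equation~\eqref{EqC} has a unique solution $C(l,\cdot)$ on $[0,T]$ with $C(l,T)=lI$. It is symmetric and positive definite. The limit
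\[
C(t):=\lim_{l\to\infty}C(l,t)
\]
exists uniformly on compact subsets of $[0,T)$ and solves \eqref{EqC} on $[0,T)$. There are constants $a,b>0$ with
\begin{equation}\label{EqCBounds}
\frac{1}{b(T-t)}\,I\le C(t)\le\frac{1}{a(T-t)}\,I,\qquad t\in[0,T).
\end{equation}
\end{theorem}

\subsection{Solution of the optimization problem}

The second theorem is the main result of \citet{KS}, their Theorem~3.9, together with the admissibility statement of their Theorem~3.8.

\begin{theorem}\label{ThmMain}
Let $t\in[0,T)$ and $x\in\R^n$. Under the feedback
\begin{equation}\label{EqFeedback}
\xi^*(s)=\Lambda^{-1}C(s)X^*(s),\qquad
\eta_i^*(s)=\mathbf 1_{\{\theta_i>0\}}\frac{e_i^\top C(s)X^*(s-)}{c_{i,i}(s)},
\end{equation}
Equation~\eqref{EqState} has a unique solution $X^*$ on $[t,T)$. The strategy $u^*=(\xi^*,\eta^*)$ belongs to $\mathbb A(t,x)$ and is the $\PP\otimes ds$-a.e.\ unique optimal strategy for \eqref{OPT}. Moreover,
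\[
v(t,x)=x^\top C(t)x,\qquad
\lim_{s\to T-}v(s,x)=\begin{cases}0&\text{if }x=0,\\ \infty&\text{if }x\ne0.\end{cases}
\]
\end{theorem}

\section{Properties of the value function}\label{SecProp}

The results of this section are not used in the proofs of Theorems~\ref{ThmODE} and~\ref{ThmMain}. The first two show that the shorter route also recovers the intermediate results of \citet{KS}. We begin with the problem with finite end-costs. It is solved for large $l$ in their Theorem~3.5, and for all $l>0$ (with positive intensities) by \citet{FRSX}.

\begin{prop}\label{PropPen}
For $l>0$, $t\in[0,T)$ and $x\in\R^n$,
\[
\min_{u\in\tilde{\mathbb A}(t)}\Big(J(t,x,u)+l\,\E\|X^u(T)\|^2\Big)=x^\top C(l,t)x.
\]
The $\PP\otimes ds$-a.e.\ unique minimizer is given by \eqref{EqFeedback} with $C(l,\cdot)$ in place of $C$.
\end{prop}

Next we obtain the explicit bounds of their Theorems~3.2 and~3.6. We put $D:=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$, $C(\infty,\cdot):=C$ and $1/\infty:=0$.

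\begin{prop}\label{PropBounds}
Let $l\in(0,\infty]$, and let $z_+$ and $z_-$ solve
\[
z_+'=1+\theta z_+-\alpha d_{\min}z_+^2,\quad z_+(0)=\frac{\lambda_{\max}}l,\qquad
z_-'=1-\alpha d_{\max}z_-^2,\quad z_-(0)=\frac{\lambda_{\min}}l.
\]
Then, for $t\in[0,T)$,
\[
\frac1{z_+(T-t)}\,I\le\Lambda^{-1/2}C(l,t)\Lambda^{-1/2}\le\frac1{z_-(T-t)}\,I.
\]
\end{prop}

The two bounds are the matrices $P$ and $Q$ of \citet{KS}. The last result answers the question in their Remark~3.7. For positive intensities it is due to \citet{FRSX}.

\begin{prop}\label{PropUnique}
$C$ is the only symmetric solution of \eqref{EqC} on $[0,T)$ whose smallest eigenvalue tends to infinity as $t\to T-$.
\end{prop}

\section{Proofs of the main results}\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmODE}}

A function $C$ with values in the symmetric positive definite matrices solves \eqref{EqC} if and only if $G(r):=C(T-r)^{-1}$ solves
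\begin{equation}\label{EqG}
G'=\Lambda^{-1}+\diag\Big(\frac{\theta_i}{(G^{-1})_{i,i}}\Big)-\alpha G\Sigma G.
\end{equation}
Indeed, $G'(r)=G(r)C'(T-r)G(r)$. We want to start \eqref{EqG} at $G(0)=0$. For $n\ge2$ the middle term is in general not Lipschitz on the positive definite matrices near zero, so we replace it by a term which is. Given $R\ge1$, define for \emph{every} $G\in\Sym$
\[
m_i(G):=\min\big\{|y^\top Gy| : y_i=1,\ \|y\|^2\le R\big\}.
\]

\begin{lem}\label{LemMin}
\begin{enumerate}
\item[(i)] $m_i$ is Lipschitz on $\Sym$, and $0\le m_i(G)\le\|G\|$.
\item[(ii)] Let $G>0$ with $g_{\max}\le Rg_{\min}$. Put $C:=G^{-1}$ and $\gamma_i:=Ce_i/c_{i,i}$. Then $\|\gamma_i\|^2\le R$ and $m_i(G)=1/c_{i,i}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) $m_i$ is a minimum of $R$-Lipschitz functions of $G$, and $y=e_i$ is feasible.

(ii) We have $e_i^\top\gamma_i=1$ and $G\gamma_i=e_i/c_{i,i}$. Hence
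\begin{equation}\label{EqSchur}
y^\top Gy=\frac1{c_{i,i}}+(y-\gamma_i)^\top G(y-\gamma_i)\qquad\text{whenever }y_i=1.
\end{equation}
Thus $\gamma_i$ minimizes $y^\top Gy$ on $\{y_i=1\}$, with value $1/c_{i,i}$. It lies in the ball because
$g_{\min}\|\gamma_i\|^2\le\gamma_i^\top G\gamma_i\le e_i^\top Ge_i\le g_{\max}$.
\end{proof}

We now bound the eigenvalues by constants which do not depend on $R$. Fix $\eps_0>0$, and choose $a\in(0,1)$ and $b$ with
\begin{equation}\label{Eqab}
a+\alpha\|\Sigma\|a^2(\eps_0+T)^2<\frac1{\lambda_{\max}},\qquad b=e^{\theta T}\max\Big\{1,\frac1{\lambda_{\min}}\Big\}.
\end{equation}

\begin{lem}\label{LemApriori}
Let $\eps\in[0,\eps_0]$ and $T'\in(0,T]$. Let $G:[0,T']\to\Sym$ be continuously differentiable with $G(0)=\eps I$ and
\begin{equation}\label{EqDiffIneq}
\Lambda^{-1}-\alpha G\Sigma G\le G'\le\Lambda^{-1}+\theta\|G\|I.
\end{equation}
Then $a(\eps+r)I\le G(r)\le b(\eps+r)I$ for $r\in[0,T']$.
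\end{lem}

\begin{proof}
The matrix $\Delta(r):=G(r)-a(\eps+r)I$ is positive definite for small $r>0$. Indeed, $\Delta(0)>0$ if $\eps>0$, while $\Delta(0)=0$ and $\Delta'(0)\ge\Lambda^{-1}-aI>0$ if $\eps=0$. Suppose that there is a first $r>0$ at which $\Delta(r)$ is singular, and let $y$ be a unit vector with $G(r)y=a(\eps+r)y$. The function $y^\top\Delta(\cdot)y$ is positive on $(0,r)$ and vanishes at $r$. Therefore
\[
0\ge y^\top\Delta'(r)y\ge\frac1{\lambda_{\max}}-\alpha\|\Sigma\|a^2(\eps+r)^2-a,
\]
which contradicts \eqref{Eqab}. This proves the lower bound. In particular $G\ge0$, so integrating the second inequality in \eqref{EqDiffIneq} gives
\[
\|G(r)\|\le\eps+\frac r{\lambda_{\min}}+\theta\int_0^r\|G(\rho)\|\,d\rho.
\]
Gronwall's inequality yields $\|G(r)\|\le(\eps+r/\lambda_{\min})e^{\theta r}\le b(\eps+r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmODE}]
Take $R:=b/a$. For $\eps\in[0,\eps_0]$, consider the initial value problem
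\begin{equation}\label{EqF}
G'=F(G):=\Lambda^{-1}+\diag\big(\theta_im_i(G)\big)-\alpha G\Sigma G,\qquad G(0)=\eps I
\end{equation}
in $\Sym$. By Lemma~\ref{LemMin}~(i), $F$ is locally Lipschitz, and the unique local solution $G_\eps$ satisfies \eqref{EqDiffIneq}. By Lemma~\ref{LemApriori} it cannot explode. So it exists on $[0,T]$, with
\begin{equation}\label{EqGBounds}
a(\eps+r)I\le G_\eps(r)\le b(\eps+r)I.
\end{equation}
Whenever $\eps+r>0$, Lemma~\ref{LemMin}~(ii) therefore applies to $G_\eps(r)$ and shows that \eqref{EqG} holds at $r$. Hence
\[
C(l,t):=G_{1/l}(T-t)^{-1}\quad(l\ge1/\eps_0,\ t\le T),\qquad C(t):=G_0(T-t)^{-1}\quad(t<T)
\]
are symmetric positive definite solutions of \eqref{EqC}, and $C(l,T)=lI$. The solution with this terminal value is unique, since the right hand side of \eqref{EqC} is smooth on the matrices with non-zero diagonal entries. As $\eps_0$ is arbitrary, every $l>0$ is covered.

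The bounds \eqref{EqCBounds} are \eqref{EqGBounds} for $\eps=0$. Finally, let $L$ be a Lipschitz constant of $F$ on $\{\|G\|\le b(\eps_0+T)\}$. Then $\|G_\eps-G_0\|\le\eps e^{LT}$ on $[0,T]$ by Gronwall's inequality. For $l\ge1/\eps_0$, it follows that
\[
\|C(l,t)-C(t)\|=\big\|C(l,t)\big(G_0(T-t)-G_{1/l}(T-t)\big)C(t)\big\|\le\frac{e^{LT}}{l\,a^2(T-t)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain}}

Let $H(s):=G_0(T-s)$. This function is continuously differentiable on $[0,T]$, and $H(T)=0$. On $[0,T)$ we have $H=C^{-1}$, and we put $\gamma_i:=Ce_i/c_{i,i}$. By \eqref{EqG}, \eqref{EqGBounds} and Lemma~\ref{LemMin},
\begin{equation}\label{EqH}
H'=-\Lambda^{-1}-\tilde C+\alpha H\Sigma H,\qquad
H\gamma_i=\frac{e_i}{c_{i,i}},\qquad
\|\gamma_i\|\le\sqrt R,\qquad
\frac1{c_{i,i}}\le\|H\|\le bT.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
\emph{Step 1: The adjoint process.} Define $Y$ on $[t,T]$ by
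\begin{equation}\label{EqY}
dY(s)=-\alpha\Sigma H(s)Y(s)\,ds-\sum_{i=1}^n\gamma_i(s)Y_i(s-)\big(d\pi_i(s)-\theta_i\,ds\big),\qquad Y(t)=C(t)x.
\end{equation}
Between the jumps of $\pi$, this is a linear ordinary differential equation with bounded deterministic coefficients. A jump multiplies $\|Y\|$ by at most $1+\sqrt R$. Thus \eqref{EqY} defines, path by path, an adapted c\`adl\`ag process of finite variation on the closed interval $[t,T]$. It satisfies $\sup_s\|Y(s)\|\le K(1+\sqrt R)^N$, where $K$ is a constant and $N$ is the number of jumps of $\pi$ in $(t,T]$. Since $N$ has a Poisson distribution,
\begin{equation}\label{EqYMoments}
\sup_{t\le s\le T}\|Y(s)\|\in L^p\qquad\text{for all }p<\infty.
\end{equation}
Moreover, $e_i^\top\gamma_i=1$ implies that
\begin{equation}\label{EqYZero}
Y_i(s)=0\qquad\text{at every jump time }s\in(t,T)\text{ of }\pi_i.
\end{equation}

\emph{Step 2: Admissibility.} Put $X^*:=HY$. Then $X^*(t)=x$ and $X^*(T-)=0$. In $dX^*=H'Y\,ds+H\,dY$, the terms $\alpha H\Sigma HY$ cancel by \eqref{EqH}. So do the terms $\tilde CY=\sum_i\theta_iH\gamma_iY_i$. What remains is
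\[
dX^*(s)=-\Lambda^{-1}Y(s)\,ds-\sum_{i=1}^ne_i\,\frac{Y_i(s-)}{c_{i,i}(s)}\,d\pi_i(s).
\]
As $\pi_i$ does not jump if $\theta_i=0$, this is \eqref{EqState} for
\[
\xi^*(s)=\Lambda^{-1}Y(s),\qquad \eta_i^*(s)=\mathbf 1_{\{\theta_i>0\}}\frac{Y_i(s-)}{c_{i,i}(s)}.
\]
Since $Y=CX^*$ on $[t,T)$, this strategy is the feedback \eqref{EqFeedback}. The feedback equation has no other solution, because it is linear with continuous coefficients on $[t,T)$. Both $\|\xi^*\|$ and $\|\eta^*\|$ are bounded by a constant times $\sup_s\|Y(s)\|$. Hence $u^*\in\mathbb A(t,x)$ by \eqref{EqYMoments}.

\emph{Step 3: Optimality.} Let $u=(\xi,\eta)\in\mathbb A(t,x)$ and $X:=X^u$. The product rule for c\`adl\`ag functions of finite variation reads
\[
X(T)^\top Y(T)-x^\top C(t)x=\int_t^TY(s)^\top dX(s)+\int_t^TX(s-)^\top dY(s).
\]
By \eqref{EqYZero}, the dark pool orders contribute nothing to the first integral, which therefore equals $-\int_t^T\xi^\top\Lambda\xi^*ds$. By \eqref{EqY}, the second integral equals
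\[
-\int_t^T\alpha X^\top\Sigma X^*ds-\sum_{i=1}^n\int_t^TX(s-)^\top\gamma_i(s)Y_i(s-)\big(d\pi_i(s)-\theta_i\,ds\big).
\]
The integrands in the sum are predictable and bounded by $\sqrt R\,\sup_s\|X(s)\|\sup_s\|Y(s)\|$, which is integrable by \eqref{EqXL2} and \eqref{EqYMoments}. So the sum has mean zero by \eqref{EqComp}. Since $X(T)=0$, we obtain
\begin{equation}\label{EqDual}
\E\int_t^T\big(\xi^\top\Lambda\xi^*+\alpha X^\top\Sigma X^*\big)\,ds=x^\top C(t)x\qquad\text{for every }u\in\mathbb A(t,x).
\end{equation}
The choice $u=u^*$ gives $J(t,x,u^*)=x^\top C(t)x$. Expanding the quadratic form $f$ and using \eqref{EqDual} for the mixed term, we find
\begin{equation}\label{EqPyth}
J(t,x,u)=x^\top C(t)x+\E\int_t^Tf\big(\xi-\xi^*,X-X^*\big)\,ds.
\end{equation}
Thus $u^*$ is optimal and $v(t,x)=x^\top C(t)x$. The limit of $v$ at $T$ follows from \eqref{EqCBounds}.

\emph{Step 4: Uniqueness.} Let $u$ be optimal. Then $\xi=\xi^*$ a.e., by \eqref{EqPyth} and $\Lambda>0$. Fix $i$. Since $X(T)=X^*(T)$, the process $Z(s):=\int_t^s(\eta_i-\eta_i^*)\,d\pi_i$ satisfies $Z(T)=0$. For fixed $s$, it follows that $Z(s)=0$ a.s.\ on the event $\{\pi_i(T)=\pi_i(s)\}$. This event has positive probability and is independent of $Z(s)$, so $Z(s)=0$ a.s. By right-continuity, $Z$ vanishes identically, and so do its jumps. By \eqref{EqComp},
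\[
\theta_i\,\E\int_t^T|\eta_i-\eta_i^*|\,ds=\E\int_t^T|\eta_i-\eta_i^*|\,d\pi_i=0.
\]
Hence $\eta_i=\eta_i^*$ a.e.\ if $\theta_i>0$. If $\theta_i=0$, both orders are zero by Definition~\ref{DefAdm}.
\end{proof}

\section{Proofs of the results of Section~\ref{SecProp}}\label{SecProofsProp}

In the first two proofs we take $\eps_0\ge1/l$.

\begin{proof}[Proof of Proposition~\ref{PropPen}]
We repeat the proof of Theorem~\ref{ThmMain} with $H(s):=G_{1/l}(T-s)$ and with $C(l,\cdot)$ in place of $C$. The relations \eqref{EqH} hold with the last bound replaced by $b(T+1/l)$. Steps~1 and~2 give $u^*\in\tilde{\mathbb A}(t)$, and now $Y(T)=lX^*(T)$. For $u\in\tilde{\mathbb A}(t)$, the boundary term in Step~3 adds $l\,\E[X(T)^\top X^*(T)]$ to the left hand side of \eqref{EqDual}. Accordingly, \eqref{EqPyth} becomes
\[
J(t,x,u)+l\,\E\|X(T)\|^2=x^\top C(l,t)x+\E\int_t^Tf\big(\xi-\xi^*,X-X^*\big)\,ds+l\,\E\|X(T)-X^*(T)\|^2.
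\]
So $u^*$ is a minimizer. Every minimizer satisfies $\xi=\xi^*$ a.e.\ and $X(T)=X^*(T)$ a.s., which is all that Step~4 uses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropBounds}]
The right hand sides of the two scalar equations equal $1$ at $z=0$ and are at most $1+\theta z$ for $z\ge0$. So $z_\pm$ exist on $[0,T]$ and are positive on $(0,T]$.

Let $G:=G_{1/l}$. On $(0,T]$, Equation~\eqref{EqSchur} and homogeneity give $y_i^2/(G^{-1})_{i,i}\le y^\top Gy$ for all $y\in\R^n$. Multiplying by $\theta_i$ and summing over $i$, we see that the middle term of \eqref{EqG} lies between $0$ and $\theta G$.\footnote{This is the inequality $C\tilde CC\le\theta C$ of \citet[Corollary~5.2]{KS}.} Hence $W:=\Lambda^{1/2}G\Lambda^{1/2}$ satisfies
\[
I-\alpha d_{\max}W^2\le W'\le I+\theta W-\alpha d_{\min}W^2,\qquad W(0)=\Lambda/l.
\]
The function $w_{\max}$ is Lipschitz. Let it be differentiable at $r\in(0,T)$, and let $y$ be a corresponding unit eigenvector of $W(r)$. Then $w_{\max}(\cdot)-y^\top W(\cdot)y$ has a minimum at $r$, so that
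\[
w_{\max}'(r)=y^\top W'(r)y\le1+\theta w_{\max}(r)-\alpha d_{\min}w_{\max}(r)^2.
\]
In the same way, $w_{\min}'\ge1-\alpha d_{\max}w_{\min}^2$ almost everywhere. Comparison for scalar differential equations yields $z_-I\le W\le z_+I$. The assertion follows by inversion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropUnique}]
Let $\hat C$ be such a solution. It is positive definite on some interval $[T-T',T)$. Put $G(r):=\hat C(T-r)^{-1}$ for $r\in(0,T']$ and $G(0):=0$. Then $G$ is continuous and solves \eqref{EqG} on $(0,T']$. Since $0<1/(G^{-1})_{i,i}\le\|G\|$, we have $G'(r)\to\Lambda^{-1}$ as $r\to0$. Thus $G$ is continuously differentiable on $[0,T']$ and satisfies \eqref{EqDiffIneq}. By Lemmas~\ref{LemApriori} and~\ref{LemMin}~(ii), it solves \eqref{EqF} with $\eps=0$, and so $G=G_0$ on $[0,T']$. Therefore $\hat C=C$ near $T$, and hence on $[0,T)$ by uniqueness for \eqref{EqC} with finite data.
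\end{proof}

\end{document}
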